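# Diverse near-optimal assignments: the ratio 1 − 1/p is asymptotically best possible

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Diversity Optimization Problem asks for $p$ solutions, each within a relative tolerance $\alpha$ of the optimum, with maximum total pairwise Hamming distance. For the assignment problem it is solvable in polynomial time when $\alpha=0$. We determine its approximability for $\alpha>0$, up to a term $o(1/p)$. With polynomially bounded costs, a randomized polynomial-time algorithm achieves ratio $1-1/p$. Our main result is that, for every $\varepsilon>0$, every fixed rational $\alpha>0$ and every sufficiently large fixed $p$, achieving ratio $1-(1-\varepsilon)/p$ is NP-hard. The same asymptotic ratio is the worst-case gap of the column generation bound on assignment instances. We also identify two cases where this barrier disappears. If the cost is a valuated matroid in the variables that measure diversity, as for spanning trees, the average pairwise distance can be maximized up to an additive error of 8. For assignments with all costs in $[1,C]$, the additive error is $O(1+C/\alpha)$.

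**Keywords:** Diversity of solutions; Assignment problem; Column generation; Hardness of approximation; Valuated matroids

## 1 Introduction

A pool of alternatives is useful when its members are good and differ substantially from each other. Most instances have few optimal solutions, so in practice one accepts every solution whose cost is within a small tolerance of the optimum.

Malaguti, Monaci and Paronuzzi [15] formalized this task as the *Diversity Optimization Problem* (DOP). They bound its value by column generation and then select a pool among the generated columns. Their main application is the assignment problem, where the pools found are typically within 1–2% of an upper bound for $p=10$.

It is natural to ask whether the structure of the assignment problem allows the remaining gap to be closed. With zero tolerance it does, by a single network flow computation. We show that with any positive tolerance it does not. For large pools, no polynomial-time algorithm asymptotically improves on the worst-case loss of sampling from the column generation solution, unless P = NP.

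### 1.1 Problem definition and main results

Diversity is measured on $n$ *core* binary variables of an underlying minimization problem with nonnegative costs. For $x\in\{0,1\}^n$, let $\gamma(x)$ be the least cost of a solution with core vector $x$, or $+\infty$ if there is none. Let
$$z^*=\min_x\gamma(x),\qquad B=(1+\alpha)z^*,\qquad \mathcal X_B=\{x:\gamma(x)\le B\}.$$
A *pool* is a list $x^1,\dots,x^p$ with $p\ge2$, where repetitions are allowed. It is *feasible* if all its members lie in $\mathcal X_B$. With frequencies $t=\sum_k x^k$, its diversity is
$$D=\sum_{k<l}d_H(x^k,x^l)=\sum_{i=1}^n f(t_i),\qquad f(t)=t(p-t).$$
We write $\mathrm{OPT}$ for the largest diversity of a feasible pool. An *assignment instance* has $N$ rows, $N$ columns and integer costs, and all $N^2$ variables are core variables.

Let $\hat f$ interpolate $f$ linearly between consecutive integers, let $F(t)=\sum_i\hat f(t_i)$, and let $\hat\gamma$ be the convex envelope of $\gamma$. We use the two bounds
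$$z_{CG}=\max\{F(px):x\in\operatorname{conv}\mathcal X_B\},\qquad z_{FQ}=\max\{F(px):\hat\gamma(x)\le B\}.$$
The first is the column generation bound of [15]. The second is the linear relaxation of their frequency-based formulation, when the underlying problem is described by its convex hull. Clearly $\mathrm{OPT}\le z_{CG}\le z_{FQ}$.

**Theorem 1.1.** *Consider DOP on assignment instances.*

*(a) We have $\mathrm{OPT}\ge(1-1/p)z_{CG}$. A randomized algorithm finds, with high probability, a feasible pool with $D\ge(1-1/p)\mathrm{OPT}$, in time polynomial in $N$, $p$ and the largest cost. If the pool may use tolerance $(1+\eta)\alpha$, the time is polynomial in the input size, $p$ and $1/\eta$.*

*Moreover, for every $\varepsilon>0$ there is $p_0$ such that the following hold for every fixed $p\ge p_0$ and every fixed rational $\alpha>0$.*

*(b) It is NP-hard to find a feasible pool with $D\ge\left(1-\frac{1-\varepsilon}{p}\right)\mathrm{OPT}$. This remains true if the costs are polynomially bounded and the pool may use tolerance $(1+1/p)\alpha$.*

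*(c) Some instance has $0<\mathrm{OPT}\le\left(1-\frac{1-\varepsilon}{p}\right)z_{CG}$.*

For polynomially bounded costs, the best ratio attainable in randomized polynomial time is therefore $1-(1+o(1))/p$, unless NP $\subseteq$ BPP. For small pools we prove less: no fixed $p\ge2$ admits a polynomial-time approximation scheme unless P = NP (Proposition 4.4).

The next result shows that the tolerance is not always an obstacle. Identify binary vectors with sets. The function $\gamma$ is a *valuated matroid* if, for all $x,y$ of finite cost and all $i\in x\setminus y$, some $j\in y\setminus x$ satisfies
$$\gamma(x)+\gamma(y)\ge\gamma(x-i+j)+\gamma(y+i-j).$$
Linear costs on spanning trees or matroid bases are examples. So is the rectangular assignment problem when the core variables only record which columns are used [17].

**Theorem 1.2.** *A feasible pool with $D\ge z_{FQ}-\beta\binom p2$ can be computed deterministically, in time polynomial in the input size and $p$, in the following cases.*

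*(a) With $\beta=8$, if $\gamma$ is a valuated matroid and $\gamma(x)-\pi'x$ can be minimized in polynomial time for every rational vector $\pi$.*

*(b) With $\beta=8\lceil 8C/\alpha\rceil+8$, for assignment instances with $\alpha>0$ and all costs in $[1,C]$.*

## 2 Related literature

A first line of work considers pools without a cost tolerance. Hanaka et al. [12, 13] give exact polynomial algorithms for shortest paths, matroid bases and bipartite matchings. Their approach covers DOP on assignments with $\alpha=0$. One keeps the edges of zero reduced cost, maximizes $F$ by a convex-cost flow, and splits the resulting regular multigraph into perfect matchings.

A second line gives approximation algorithms. Cevallos et al. [5, 6] exploit the concavity of total distance, through convex programming and local search. Hanaka et al. [14] extend the local search to implicitly given solution sets. For near-optimal solutions, Gao et al. [11] reduce diversification to budget-constrained optimization and guarantee up to half of the optimal diversity. For minimum-weight bases their algorithm also relaxes the cost bound. Gálvez et al. [10] raise the diversity factor to essentially $\max\{1/2,(p-1)/(p+1)\}$. They also obtain approximation schemes, with a slightly relaxed tolerance, for knapsack and some planar problems.

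The negative results in [10, 13] concern NP-hard underlying problems, or simple paths of bounded length in general graphs. The survey of Engelhardt and Büsing [7] observes that a tolerance may make other easy diversity problems hard, and lists approximation among the open directions.

### 2.1 Positioning and contributions

Our main contribution is Theorem 1.1(b)–(c). To our knowledge, it is the first asymptotically tight approximation bound for diverse near-optimal solutions of a problem that is tractable at zero tolerance. The hardness does not come from pricing. On our instances, a near-optimal assignment farthest from a given pool can be found exactly in randomized polynomial time.

The new device is in Section 4.3. One budget constraint, combined with the large slope of $f$ at zero, pushes each solution to use edges of a single color. Section 4.2 adapts the partition systems of Feige [8], which were also used for concave coverage objectives in [3]. Proposition 4.4 is related to Frieze's hardness result for disjoint matchings [9].

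Theorem 1.1(a) combines standard tools and shows that the lower bound is matched. Theorem 1.2 replaces constant-factor guarantees by additive ones, with no violation of the tolerance. Its proof uses patching along polytope edges and the gasoline lemma, as in Berger et al. [4]. Exact balancing of matroid bases is studied under the name of equitability [1]; we only need an approximate form, which we prove directly.

## 3 Rounding the column generation bound

Let $V(x)=\sum_i x_i(1-x_i)$, and extend the Hamming distance to fractional points by
$$d_H(x,y)=\sum_i(x_i+y_i-2x_iy_i)=V(x)+V(y)+\|x-y\|_2^2. \tag{1}$$

**Proposition 3.1.** *Let $x$ be a convex combination of listed solutions. One can select from the list, in polynomial time, a pool with $D\ge p(p-1)V(x)\ge(1-1/p)F(px)$.*

*Proof.* Draw $p$ solutions independently according to the convex combination. Each pair has expected distance $2V(x)$. Since (1) is affine in each argument, conditional expectations are easy to compute, and the draws can be fixed one at a time without decreasing the expectation. Finally, $\hat f\le f$ gives $F(px)\le p^2V(x)$. □

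Thus the columns generated by the method of [15] always contain a pool within $1-1/p$ of the master value.

*Proof of Theorem 1.1(a).* The first claim follows from Proposition 3.1. For the algorithm, let $V^*$ be the maximum of $V$ on $\operatorname{conv}\mathcal X_B$. Then $V^*\le N$ and $\mathrm{OPT}\le p^2V^*$.

Start from an optimal assignment $x^1$, and let $x^{s+1}$ maximize $\sum_{j\le s}d_H(x,x^j)$ over $\mathcal X_B$. Let $\bar x_s$ be the mean of the first $s$ solutions, so that their total pairwise distance is $D_s=s^2V(\bar x_s)$. By (1),
$$D_{s+1}\ge D_s+s\bigl(V^*+V(\bar x_s)\bigr),\qquad\text{that is,}\qquad \frac{D_{s+1}}{s+1}\ge\frac{D_s}{s}+\frac{s}{s+1}V^*.$$
Summing gives $V(\bar x_S)\ge(1-H_S/S)V^*$, where $H_S$ is the harmonic number. Choose a polynomial $S$ with $p^3NH_S/S<1$. Proposition 3.1 yields a pool with $pD>(p-1)\mathrm{OPT}-1$. By integrality, $pD\ge(p-1)\mathrm{OPT}$.

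Each step minimizes an integer weight of size at most $S$ per edge, subject to the cost bound. Encode weight and cost as two digits of one integer, and try all pairs of target values. Perfect matchings of prescribed total weight can be found in randomized pseudo-polynomial time [16].

For arbitrary costs, use nonnegative reduced costs, for which the budget is $\alpha z^*$. Delete the edges that exceed this budget. If $\alpha z^*>0$, round the remaining costs down to multiples of $\eta\alpha z^*/N$. The new feasible set contains $\mathcal X_B$, and its members satisfy tolerance $(1+\eta)\alpha$. □

## 4 Lower bounds for the assignment problem

### 4.1 Weighted instances

A *weighted instance* is a bipartite multigraph with edge set $E$, nonnegative integer costs $c_e$ and weights $\omega_e$, and an integer budget $b$. We require that it has a perfect matching and that the minimum cost $z^\circ$ of one is less than $b$. A pool of perfect matchings has value $D_\omega=\sum_e\omega_ef(t_e)$.

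**Lemma 4.1.** *Fix a rational $\alpha>0$. Given a weighted instance and an integer $K\ge1$, all in unary, one can build in polynomial time an assignment instance with polynomially bounded costs and the following property. For every $\rho\in[1,2]$, its assignments within tolerance $\rho\alpha$ correspond bijectively to the perfect matchings of cost at most $z^\circ+\rho(b-z^\circ)$. Corresponding pools satisfy*
$$2KD_\omega\le D\le 2KD_\omega+|E|p^2 .$$

*Proof.* Pass to nonnegative integer reduced costs, which can be chosen polynomially bounded. Replace each edge $e$ by a path of $2K\omega_e+3$ edges, and put its cost on the first one. A perfect matching uses either the odd or the even edges of this path, according to whether $e$ is selected. Since $f(t)=f(p-t)$, the path contributes $(2K\omega_e+3)f(t_e)$ to $D$.

Add an isolated edge of cost $(b-z^\circ)/\alpha$, which becomes the optimal value $z^*$. Scale all costs to integers, and give each missing edge a cost above $(1+2\alpha)z^*$. □

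### 4.2 Layered systems

An *$(L,\Delta)$-system of order $m$* has $L\ge2$ disjoint layers of $m$ elements each, and an indexed family of at least $m$ *chains*. A chain consists of one element from each layer. Every chain has a color in $\{1,\dots,\Delta-1\}$, and chains of the same color are disjoint.

The system is *perfect* if it contains $m$ disjoint chains. It is *$\varepsilon$-crowded* if every multiset of $\mu m$ chains, with $\mu\le1$, satisfies
$$\sum_e t_e(t_e-1)\ge(\mu^2-\varepsilon)\,mL, \tag{2}$$
where $t_e$ is the number of its members that contain element $e$.

**Lemma 4.2.** *For every $\varepsilon\in(0,1)$ there are $L$ and $\Delta$ such that, for every fixed $p$, it is NP-hard to distinguish perfect from $\varepsilon$-crowded $(L,\Delta)$-systems of order divisible by $p$.*

*Proof.* A Label Cover instance consists of a bipartite graph $(U,W,E)$ with degree $d$ on $U$ and $d'$ on $W$, label sets $A$ and $A'$, and maps $\pi_{uv}:A\to A'$ for $uv\in E$. A labeling satisfies $uv$ if $\pi_{uv}$ sends the label of $u$ to that of $v$. For every $\delta>0$ there are constants $d,d',|A|,|A'|\ge2$ for which it is NP-hard to distinguish two cases: all edges can be satisfied, or at most a fraction $\delta$ can be [2, 8, 18].

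Set $h=\lceil3/\varepsilon\rceil$, $\Lambda=\lceil6h/\varepsilon\rceil$ and $\delta=\varepsilon/(3\Lambda^2)$. Taking $p$ disjoint copies, we may assume that $p$ divides $|E|$. Number the neighbors of each vertex by $\mathbb Z_d$ or $\mathbb Z_{d'}$.

*Construction.* An *agent* is a triple $(u,l,i)\in U\times\mathbb Z_d\times\mathbb Z_h$, and $i$ is its *type*. There are $m=h|E|$ agents.

A *round* is a pair $(\sigma,\tau)\in\mathbb Z_d^h\times\mathbb Z_{d'}^h$. It has one *group* for each $(v,s)\in W\times\mathbb Z_{d'}$, containing one agent $(u_i,l_i,i)$ of each type $i$. Here $u_i$ is neighbor number $s+\tau_i$ of $v$, and $v$ is neighbor number $l_i+\sigma_i$ of $u_i$. The groups of a round partition the agents. In a uniformly random group of a uniformly random round, $v$ is uniform. Given $v$, the pairs $(u_i,l_i)$ are independent, with $u_i$ a uniform neighbor of $v$ and $l_i$ an independent uniform index.

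The elements are the pairs $(G,\varphi)$, where $G$ is a group of some round and $\varphi:A'\to\mathbb Z_h$ is a map. For each agent $w=(u,l,i)$ and label $\lambda\in A$, create the chain
$$S(w,\lambda)=\{(G,\varphi):\ w\in G,\ \varphi(\pi_{uv}(\lambda))=i\},$$
where $v$ is the vertex of $G$.

A layer is specified by a round and a class of maps $\varphi$ modulo additive constants. It has $m$ elements and meets every chain exactly once. The number $L$ of layers is a constant. Each chain meets at most $(dd')^h h|A|$ chains, so greedy coloring uses a constant number of colors.

*Completeness.* Given a labeling that satisfies all edges, select for every agent the chain of the label of its vertex. An element $(G,\varphi)$ is then covered only by the agent of $G$ whose type is the value of $\varphi$ at the label of $v$. The system is perfect.

*Soundness.* Suppose that no labeling satisfies more than a fraction $\delta$ of the edges. Take a multiset of $\mu m$ chains, of which $n_w$ belong to agent $w$. Writing $\mathbb E$ for the average over elements, we must show that $\mathbb E\,t(t-1)\ge\mu^2-\varepsilon$.

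Fix a group $G$ and two members of the multiset whose agents lie in $G$. For random $\varphi$, both contain $(G,\varphi)$ with probability at least $1/h^2$, with one exception. The exception occurs when their agents differ and their labels have the same image in $A'$. We then say that the two members *agree*.

Let $\theta m$ members belong to agents with $n_w>\Lambda$. Pairs with a common agent already give $\mathbb E\,t(t-1)\ge\theta\Lambda/h$, so we may assume $\theta<h/\Lambda$. Delete these members, which cannot increase any $t(t-1)$, and put $\mu'=\mu-\theta$.

Let $n_G$ be the number of remaining members with agent in $G$, and let $Y_G$ be the number of ordered pairs of them that agree. Since $\mathbb E\,n_G=h\mu'$, convexity gives
$$\mathbb E\,t(t-1)\ \ge\ \frac{\mathbb E[n_G(n_G-1)-Y_G]}{h^2}\ \ge\ \mu'^2-\frac1h-\frac{\mathbb E\,Y_G}{h^2}.$$

To bound the last term, fix types $i\ne i'$. Let each agent draw the label of one of its remaining members uniformly, or an arbitrary label if it has none. Give each $u\in U$ the label of $(u,l,i)$ for a random $l$. Give each $v\in W$ the image of the label of $(u',l',i')$, for a random neighbor $u'$ and a random $l'$.

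The expected fraction of satisfied edges equals the probability that the agents of types $i,i'$ in a random group draw labels with the same image. This probability is therefore at most $\delta$. Each agreeing pair is drawn with probability at least $\Lambda^{-2}$. Hence these two types contribute at most $\Lambda^2\delta$ to $\mathbb E\,Y_G$, and
$$\mathbb E\,t(t-1)\ge\mu^2-\frac{2h}{\Lambda}-\frac1h-\Lambda^2\delta\ge\mu^2-\varepsilon.\qquad\square$$

### 4.3 From layered systems to assignments

We want each solution to select $m/p$ chains. A perfect matching can encode disjoint paths through the layers, but a path may switch from one chain to another at a shared element. The following construction makes switching unprofitable.

Take a system of order $m=pH$, with $p\ge\Delta$. Set $T=H(L-1)$ and $a=\lceil\sqrt p\,\rceil$. Create a row $e^+$ and a column $e^-$ for each element $e$. Add $H$ source rows, $H$ sink columns, one selector row and one selector column. The edges are as follows, and the budget is $b=\Delta^2T$.

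| Edges | Cost | Weight |
|---|---|---|
| An *idle edge* $e^+e^-$ for each element $e$ | $0$ | $a$ |
| Each source to each $e^-$ of the first layer, and each $e^+$ of the last layer to each sink | $0$ | $0$ |
| A *link* $e^+g^-$ of color $j$, for consecutive elements $e,g$ of each chain of color $j$ | $j^2$ | $2j$ |
| $p$ parallel *selector edges* of level $k$, for each $k=1,\dots,\Delta$ | $(\Delta^2-k^2)T$ | $2(\Delta-k)T$ |

A perfect matching consists of one selector edge, $H$ disjoint source–sink paths with $T$ links in total, and the idle edges of the unvisited elements. Some color has at least $m/\Delta\ge H$ chains. Taking $H$ of them with a selector edge of level $\Delta$ shows that $z^\circ<b$.

Put $\Phi=amL+2\Delta pT$. Since $pT\le mL$, we have $amL\le\Phi\le(a+2\Delta)mL$.

**Lemma 4.3.** *Fix $\varepsilon\in(0,1/4)$, $L$ and $\Delta$. For all sufficiently large $p$, the following hold for every order $m$ divisible by $p$.*

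*(i) If the system is perfect, some pool of perfect matchings, each of cost at most $b$, has $D_\omega\ge(p-1-\varepsilon)\Phi$.*

*(ii) If the system is $\varepsilon$-crowded, every pool of perfect matchings, each of cost at most $(1+1/p)b$, has $D_\omega\le(p-2+2\varepsilon)\Phi$.*

*Proof.* For a perfect matching $M$ of level $k$, with links of colors $j_1,\dots,j_T$, put $s(M)=2\sum_i(k-j_i)$. Its links and its selector edge have total weight $2\Delta T-s(M)$.

Let $t_e$ count the members of the pool that visit element $e$. Then $\sum_et_e=mL$, and the idle edge of $e$ contributes $af(p-t_e)=af(t_e)$. Using $f(t)=(p-1)t-t(t-1)$, we obtain
$$D_\omega=(p-1)\Big(\Phi-\sum_M s(M)\Big)-a\sum_e t_e(t_e-1)-\Gamma, \tag{3}$$
where $\Gamma\ge0$ is the sum of $\omega\,t(t-1)$ over links and selector edges.

(i) Divide the $m$ disjoint chains into as many single-colored batches of $H$ chains as possible. Fewer than $H$ chains of each color remain, so there are more than $p-\Delta$ batches. Repeat one batch until there are $p$. Give each batch its own selector edge, with level equal to its color.

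Each resulting matching has cost $b$ and $s(M)=0$. Only the repeated batch causes overlaps, and its multiplicity is at most $\Delta$. The last two terms of (3) therefore subtract at most
$$(a+2\Delta)\Delta^2HL=(a+2\Delta)\Delta^2mL/p\le\varepsilon\Phi.$$

(ii) Let $M$ have level $k$, and let $r(M)$ count its links of a color other than $k$. The cost bound reads $\sum_ij_i^2\le k^2T+\Delta^2T/p$. Hence
$$r(M)\le\sum_i(j_i-k)^2=\sum_ij_i^2-k^2T+k\,s(M)\le\frac{\Delta^2T}{p}+k\,s(M).$$
As $1\le k\le\Delta$, we get $s(M)\ge r(M)/\Delta-\Delta^2T/p$. With $R=\sum_Mr(M)$, this gives
$$(p-1)\sum_Ms(M)\ge\frac{(p-1)R}{\Delta}-\Delta^2mL. \tag{4}$$

A path whose links all have one color is a chain, because chains of that color are disjoint. So at least $m-R$ of the $m$ paths in the pool are chains. By (2),
$$\sum_et_e(t_e-1)\ge\Big(1-\frac{2R}{m}-\varepsilon\Big)mL. \tag{5}$$
Substituting (4) and (5) into (3),
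$$D_\omega\le(p-1)\Phi-\bigl(a(1-\varepsilon)-\Delta^2\bigr)mL-R\Big(\frac{p-1}{\Delta}-2aL\Big).$$
For large $p$, the last parenthesis is nonnegative and $a(1-\varepsilon)-\Delta^2\ge(1-2\varepsilon)(a+2\Delta)$. The claim follows. □

### 4.4 Hardness and integrality gap

We prove both statements with $4\varepsilon$ in place of $\varepsilon$, where $\varepsilon<1/4$. Apply Lemma 4.1 to the construction above with $K=\lceil|E|p^2/\varepsilon\rceil$. An $\varepsilon$-crowded system then gives an assignment instance where
$$D\le2K(p-2+3\varepsilon)\Phi \tag{6}$$
for every pool within tolerance $(1+1/p)\alpha$.

*Proof of Theorem 1.1(b).* A perfect system gives $\mathrm{OPT}\ge2K(p-1-\varepsilon)\Phi$. Since
$$\frac{p-2+3\varepsilon}{p-1-\varepsilon}<1-\frac{1-4\varepsilon}{p},$$
an algorithm with the ratio on the right would distinguish the two cases of Lemma 4.2. □

*Proof of Theorem 1.1(c).* Let $q\ge2/\varepsilon$ be prime, and take $p$ disjoint copies of the affine plane of order $q$. The elements are the lines, and the $L=q+1$ layers are the directions. Each point defines the chain of lines through it. Corresponding points of different copies get the same color. Thus $m=pq$, $H=q$ and $\Delta=q^2+1$.

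Any two chains in one copy intersect. By convexity, a multiset of $\mu m$ chains has
$$\sum_et_e(t_e-1)\ge p\,\mu q(\mu q-1)\ge\Big(\mu^2-\frac2{q+1}\Big)mL.$$
The system is therefore $\varepsilon$-crowded, and (6) applies.

Now choose uniformly one of the $q^2$ colors, a set of $q$ copies, and a selector edge whose level is that color. This defines a random matching with cost $b$ and $s(M)=0$. Each element is visited with probability $1/p$, and each link or selector edge is used with probability at most $1/p$. Since $\hat f(t)=\hat f(p-t)=(p-1)t$ for $t\in[0,1]$, the mean of this distribution shows that $z_{CG}\ge2K(p-1)\Phi$. Comparing with (6) proves the claim. □

### 4.5 Small pools

**Proposition 4.4.** *There is an absolute constant $c>0$ such that, for every fixed $p\ge2$ and rational $\alpha>0$, approximating DOP on assignment instances within $1-c/p$ is NP-hard.*

*Proof.* By Theorem 1.1(b), it suffices to give, for each $p$, a gap that depends only on $p$. For some $\zeta>0$, it is NP-hard to decide whether a 3-CNF formula with $q$ clauses is satisfiable or always has at least $\zeta q$ false clauses [2].

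We build a digraph with loops, whose cycle covers are the perfect matchings of a bipartite multigraph. It has a node for each variable, a node for each clause, and nodes $o,o'$ for each occurrence of a literal. This gives $\nu\le10q$ nodes. There are two kinds of arcs.

- *Cheap arcs.* These are the loops at clause and occurrence nodes, and a cycle for each literal. The cycle starts at the variable, passes through $(o,o')$ for each occurrence of the literal, and returns.
- *Expensive arcs.* These are the loops at variables, the arcs $(o',o)$, and the arcs $(Q,o)$ and $(o',Q)$ for each occurrence $o$ in a clause $Q$.

A cheap cover $M_1$ contains all clause loops and one literal cycle per variable. Declare those literals false. At a false clause $Q$, any cover $M_2$ uses either the loop at $Q$ or some $(Q,o)$ followed by $(o,o')$. It therefore shares with $M_1$ at least one arc per false clause.

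If $M_1$ encodes a satisfying assignment, a disjoint cover $M_2$ exists. Take the expensive loops at variables, one triangle $(Q,o,o')$ through a true occurrence of each clause, two-cycles at the other true occurrences, and loops at the false ones.

Give all these arcs weight 1, with cost 1 if cheap and $\nu+1$ if expensive. Add a parallel copy, of cost and weight zero, of each arc of one fixed cheap cover. Let $b=\nu(\nu+1)$. Add a separate row and column joined by $p$ parallel edges of weight $\Omega=p^2\nu$. One costs $0$, one costs $b-\nu$, and the others cost $b$.

If two members of a pool share one of these $p$ edges, then $D_\omega\le p(p-1)\Omega-2\Omega+p^2\nu<p(p-1)\Omega$. Otherwise $p-2$ members use only zero-weight copies in the digraph, and one further member avoids all expensive arcs. In that case
$$D_\omega\le p(p-1)\Omega+2(p-1)\nu,$$
and equality is attainable for a satisfiable formula. Each copy used by the two remaining members, and each weighted arc that they share, loses at least one unit. If $\zeta q$ clauses are always false, at least $\zeta q$ units are therefore lost. This is a relative gap of order $\zeta/p^4$, and Lemma 4.1 transfers it to assignment instances. □

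## 5 Cases with an additive guarantee

Both algorithms first find integer frequencies of total cost at most $pB$, and then distribute that cost. We use the inequality
$$|F(t)-F(t')|\le(p-1)\|t-t'\|_1\qquad(t,t'\in[0,p]^n). \tag{7}$$

Let $c$ be a linear cost and suppose $c(x)>B\ge c(y)$. A *split* of $x,y$ is a pair $u,v$ with
$$c(u)\le B,\qquad c(v)\le c(x)+c(y)-B.$$
Its *error* is $\|u+v-x-y\|_1$.

Suppose a list has average cost at most $B$ and some member $x$ exceeds $B$. Split $x$ with a member $y$ of cost at most $B$, set $u$ aside, and keep $v$. The shorter list again has average cost at most $B$. Starting from $p$ members, at most $p-1$ splits bring all costs down to at most $B$.

### 5.1 Valuated matroids

We use standard facts on base polytopes and on the equivalence of optimization and separation [19].

**Lemma 5.1.** *Any two bases $x,y$ of a matroid with $c(x)>B\ge c(y)$ have a split into bases with error at most 4. It can be found in polynomial time.*

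*Proof.* Let $P$ be the base polytope and $s=x+y$. Take a vertex $\xi$ of the nonempty polytope $\{\xi\in P:s-\xi\in P,\ c(\xi)=B\}$. If it is integral, return $\xi$ and $s-\xi$. Otherwise let $I$ be its set of fractional coordinates.

The minimal face of $P$ containing $\xi$ is a product of base polytopes of connected matroids. Its nontrivial factors partition $I$ into $m_1$ blocks of size at least two. On $I$, its affine hull is given by one cardinality equation per block. The point $s-\xi$ likewise gives a partition of $I$ into $m_2$ blocks.

View the blocks as the nodes, and $I$ as the edges, of a bipartite multigraph with $\kappa\ge1$ components. The block equations have rank $m_1+m_2-\kappa$. Since $\xi$ is a vertex,
$$|I|\le m_1+m_2-\kappa+1\le|I|-\kappa+1.$$
Thus $\kappa=1$ and all blocks have size two. We may write the two partitions as $\{a_i,b_i\}$ and $\{b_i,a_{i+1}\}$, with indices modulo $\ell$, where $a_1$ is the most expensive of the $a_i$. In each face, one element of every block can be chosen freely. The block equations force all $\xi(b_i)$ to be equal.

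For $0\le j\le\ell$, let $u_j$ be the base in the first face that chooses $b_1,\dots,b_j,a_{j+1},\dots,a_\ell$. Let $v_j$ be the base in the second face that chooses $a_2,\dots,a_{j+1},b_{j+1},\dots,b_\ell$. Then $u_j+v_j$ is $s$ with $a_1$ replaced by $a_{j+1}$, so $c(u_j)+c(v_j)\le c(s)$.

The point $\xi$ lies between $u_0$ and $u_\ell$. Hence $c(u_j)\le B\le c(u_{j'})$ for some $j,j'$ with $|j-j'|=1$. The pair $u_j,v_{j'}$ is a split with error at most 4. □

*Proof of Theorem 1.2(a).* By the ellipsoid method, compute a point $\bar x$ attaining $z_{FQ}$ and a subgradient $\pi$ of $\hat\gamma$ at $\bar x$. The minimizers of $\gamma(x)-\pi'x$ are the bases of a matroid [17], and its base polytope $P$ contains $\bar x$. The function $\hat\gamma$ is affine on $P$. After subtracting a constant from it and from $B$, we may treat it as a linear cost $c$.

The polytope $Q=\{t\in pP:\lfloor p\bar x\rfloor\le t\le\lceil p\bar x\rceil\}$ is an integer translate of a base polytope, and $F$ is affine on it. A vertex maximizing $F$ over $Q\cap\{c(t)\le pB\}$ is a vertex of $Q$ or lies on an edge of $Q$. Moving to the cheaper end of that edge gives an integer $t$ with $c(t)\le pB$ and $F(t)\ge z_{FQ}-2(p-1)$.

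By matroid partitioning, write $t$ as a sum of $p$ bases. Apply at most $p-1$ splits. By Lemma 5.1 and (7), the total loss is at most $2(p-1)+4(p-1)^2\le8\binom p2$. □

### 5.2 Assignments with bounded cost ratio

The hardness in Section 4 depends on every row being assigned, as the next result shows.

**Proposition 5.2.** *For any assignment instance, one can compute in polynomial time $p$ matchings, each of cost at most $B$, that leave at most $2p-1$ rows unassigned in total and have $D\ge z_{FQ}-(p-1)(2p-1)$.*

*Proof.* Restrict the frequencies to a unit box, as above. Then $z_{FQ}$ is attained at an integer point or at a point $(1-\theta)t^0+\theta t^1$ with $0<\theta<1$. Here $t^0,t^1$ are $p$-regular bipartite multigraphs that differ along one alternating cycle, and $c(t^0)\le c(t^1)$. If $F(t^1)\le F(t^0)$ or the two costs are equal, one endpoint is feasible and optimal.

Otherwise let $\lambda=(F(t^1)-F(t^0))/(c(t^1)-c(t^0))>0$. Traverse the cycle from $t^0$ in steps that remove one edge and add the next. The changes in $F-\lambda c$ sum to zero, so some starting step makes all their partial sums nonnegative. Stop at the first step where the cost reaches $(1-\theta)c(t^0)+\theta c(t^1)$. At that moment $F\ge z_{FQ}$. Omit the last added edge.

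In all cases we obtain a multigraph with maximum degree at most $p$, at least $pN-1$ edges, cost at most $pB$, and $F\ge z_{FQ}-(p-1)$. By Kőnig's theorem it is a sum of $p$ matchings.

It remains to split two matchings $x,y$ while discarding at most two edges. List the edges of $x\triangle y$ along its paths and cycles, and exchange them between $x$ and $y$ one at a time. Stop at the first edge that would raise the cost of $y$ above $B$, and discard it. If it lies on a cycle, discard also the first edge of that cycle. The two resulting sets are matchings and form a split. Inequality (7) completes the proof. □

*Proof of Theorem 1.2(b).* Complete the matchings of Proposition 5.2 arbitrarily. One that missed $k$ rows now costs at most $B+kC$. Let $w=\lceil8C/\alpha\rceil$, and let $x^*$ be an optimal assignment. If $N\le w$, replace each member that exceeds $B$ by $x^*$.

Otherwise consider a member $x$ with $c(x)>B\ge z^*+\alpha N$. Order the rows along the cycles of $x\triangle x^*$, and cut the order into at most $2N/w$ intervals of at most $w$ rows. On some interval, adopting the columns of $x^*$ saves at least $\alpha w/2\ge4C$. The interval covers at most two cycles partially. In each of these, reassigning one row of the interval restores an assignment, at extra cost at most $C$. So changing at most $w$ rows saves at least $C$.

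In either case, at most $2p-1$ repairs are needed in total. Completion and repairs change the frequencies by at most $(2p-1)(2w+1)$ in $\ell_1$-norm. By (7), the total loss is at most $(p-1)(2p-1)(2w+2)\le8(w+1)\binom p2$. □

## 6 Conclusions and future work

For assignments with a positive tolerance and polynomially bounded costs, the unavoidable relative loss in diversity is $(1+o(1))/p$. Column generation followed by selection among its columns attains this loss, and its bound cannot certify an asymptotically smaller one in the worst case. For valuated matroids, and for assignments with fixed $C$ and $\alpha$, the loss per pair of solutions is a constant.

We have not determined the exact threshold for any individual $p$. The value $p_0$ given by our proof is very large, so for practical pool sizes only the weaker Proposition 4.4 applies. It would also be interesting to know how far the tolerance must be relaxed before the assignment problem admits an approximation scheme for every fixed $p$.
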